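# Suboptimality of Pointwise Transductive SVM at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transductive support vector machine, applied to one test point at a time, is known to attain the minimax expected error rate on separable data, up to a constant factor. We show that this guarantee cannot be strengthened to an optimal PAC bound. For data in $\mathbb{R}^n$ with radius $R$ and margin $\gamma$, put $K=R^2/\gamma^2$ and $L=\ln(1/\delta)$, and suppose $n,K\ge2$ and $\delta\le1/100$. We prove that, with probability $1-\delta$, the error after $m$ samples is $O(\min\{1,(\min\{n,K\sqrt L\}+L)/m\})$. We prove a matching worst-case lower bound whenever $L\ge10\ln^2K$ or $m\ge2^K$. The minimax rate has $K$ in place of $K\sqrt L$, so in high dimension the algorithm can be suboptimal by a factor of order $R/\gamma$. In our examples, the inductive SVM has error zero on the same samples on which the transductive SVM does badly. The results hold both with and without a bias term.

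*Keywords:* Support vector machine; Transduction; PAC learning; Margin bound; Lower bound; One-inclusion graph

## 1. Introduction

The best achievable error rates for linearly separable data are known up to constant factors. Suppose that the data lie in the ball of radius $R$ in $\mathbb{R}^n$ and are separated with margin $\gamma$, and put $K=R^2/\gamma^2$. For large enough sample size $m$, the minimax expected error is of order $\min\{n,K\}/m$, and the minimax error at confidence $1-\delta$ is

$$\Theta\left(\frac{\min\{n,K\}+\log(1/\delta)}{m}\right).\tag{1}$$

The lower bound comes from [2, 3]. The ordinary, inductive support vector machine (SVM) attains the dimension-dependent part of (1) [4]. That it attains the margin-dependent part was stated in [5], and an independent proof for the homogeneous SVM was recently given in [6].

The *transductive* SVM [7] takes the test point into account. In the form studied by Hanneke and Kontorovich [1], it tries both labels for the test point and keeps the one that leaves the larger margin. They proved that its expected error is at most

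$$\frac{\min\{n+c,\,(1+3c)K\}}{m+1},\tag{2}$$

where $c=1$ if a bias term is allowed and $c=0$ otherwise. The margin term is half of the one they obtained for the inductive SVM. Their high-probability bounds, however, concern only the inductive SVM. It is natural to ask whether (2) can be strengthened to (1), as its inductive counterpart has been.

**Main results.** We show that it cannot. For $K\ge2$ and $\delta\le1/100$, the worst-case error of the transductive SVM at confidence $1-\delta$ is

$$\Theta\left(\min\left\{1,\ \frac{\min\{n,\,K\sqrt{\log(1/\delta)}\}+\log(1/\delta)}{m}\right\}\right),\tag{3}$$

provided that $\ln(1/\delta)\ge10\ln^2K$ or $m\ge2^K$. The upper bound needs neither condition. For example, let $K$ be large, $\delta=e^{-K}$ and $n\ge K^{3/2}$. To reach a small error $\epsilon$, the transductive SVM then needs order $(R/\gamma)^3/\epsilon$ samples, whereas order $(R/\gamma)^2/\epsilon$ samples suffice for an optimal learner.

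This polynomial loss occurs even though every prediction comes from a consistent hyperplane of margin at least $\gamma$, and classical uniform bounds place all such hyperplanes within logarithmic factors of (1). The loss is possible because the hyperplane changes with the test point. Our results concern this pointwise rule. We make no claim about the variant that labels a whole test set jointly.

The closest earlier negative result is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [9]. They refuted a conjecture of Warmuth [10] by using error-correcting codes to design orientations of the one-inclusion graph [8] that are optimal in expectation but not with high probability. As observed in [1], the transductive SVM is itself a one-inclusion strategy. Its orientation is dictated by the margin, so the result of [9] does not apply to it. Here the algorithm is fixed, and only the distribution may be chosen.

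Our upper bound adapts the entropy induction of [6]. That argument uses the fact that a mistake of the inductive SVM violates the margin constraint by a constant amount. Transductive mistakes need not do so, and this accounts for the difference between (1) and (3).

## 2. Definitions and Notation

We write $[m]=\{1,\dots,m\}$, and $\mathbf e_j$ denotes a coordinate vector. A dataset $\mathcal D$ is a nonempty finite sequence of pairs $(\mathbf x,y)\in\mathbb R^n\times\{-1,1\}$. We write $\mathcal D+(\mathbf x,y)$ for the result of appending a pair, and $\mathcal D_{-Q}$ for the result of deleting the pairs indexed by $Q$. As in [1], a fixed parameter $c\in\{0,1\}$ selects the homogeneous case ($c=0$) or the non-homogeneous case ($c=1$). Every result holds for both values.

### 2.1. Margins and the SVM Objective

The *score* of $(\mathbf w,b)$ at $(\mathbf x,y)$ is $y(\langle\mathbf w,\mathbf x\rangle+cb)$. Define

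$$\operatorname{marg}(\mathcal D)=\sup_{\|\mathbf w\|=1,\ b\in\mathbb R}\ \min_{(\mathbf x,y)\in\mathcal D}y(\langle\mathbf w,\mathbf x\rangle+cb).$$

Call $(\mathbf w,b)$ *feasible* for $\mathcal D$ if all its scores on $\mathcal D$ are at least 1. Let $F(\mathcal D)$ be the least value of $\|\mathbf w\|^2$ over feasible pairs. Thus $F(\mathcal D)=\operatorname{marg}(\mathcal D)^{-2}$ if the margin is positive, and $F(\mathcal D)=\infty$ otherwise. Adding points cannot decrease $F$.

We say that $\mathcal D$ is *regular* if $F(\mathcal D)<\infty$ and, in the case $c=1$, both labels occur. We use three standard facts about regular datasets (see [1, Definition 1, Lemmas 7 and 17]).

- **(F1)** The minimizer $(\mathbf w,b)$ is unique, with the convention that $b=0$ when $c=0$. We call it the *SVM solution*.
- **(F2)** If $c=1$, the SVM solution has score exactly 1 at some point of each label.
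- **(F3)** Some regular sub-dataset of at most $n+1$ points has the same SVM solution.

### 2.2. Classifiers and Error Rates

Let $\mathcal D_m$ consist of $m$ independent draws from a distribution $P$ on $\mathbb R^n\times\{-1,1\}$. The error of a classifier $h$ is $\operatorname{err}(h)=P\{(\mathbf x,y):h(\mathbf x)\ne y\}$.

**Definition 1** (Inductive and Transductive SVM). *For regular $\mathcal D_m$ with SVM solution $(\mathbf w,b)$, the inductive SVM is $\hat h_m(\mathbf x)=\operatorname{sign}(\langle\mathbf w,\mathbf x\rangle+cb)$. For any $\mathcal D_m$, the transductive SVM is*

$$\tilde h_m(\mathbf x)=\operatorname*{argmax}_{y\in\{-1,1\}}\operatorname{marg}\big(\mathcal D_m+(\mathbf x,y)\big).$$

This is the rule of [1, Section 3.2]. None of our results depends on how ties are broken.

**Definition 2** (Worst-Case PAC Rate). *Let $\mathcal P(n,K)$ be the set of distributions on $\mathbb R^n\times\{-1,1\}$ under which, almost surely, $\|\mathbf X\|\le R$ and $Y(\langle\mathbf w^\star,\mathbf X\rangle+cb^\star)\ge\gamma$, for some unit vector $\mathbf w^\star$, some $b^\star$, and some $R,\gamma>0$ with $R^2/\gamma^2\le K$. Put*

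$$\epsilon^\star(m,\delta,n,K)=\inf\Big\{\epsilon\ge0:\ \mathbb P\big(\operatorname{err}(\tilde h_m)>\epsilon\big)\le\delta\ \text{ for all }P\in\mathcal P(n,K)\Big\}.$$

Padding with zero coordinates shows that $\epsilon^\star$ is nondecreasing in $n$. It is also nondecreasing in $K$.

## 3. Main Results

All constants hidden in asymptotic notation are universal. We have not tried to optimize the numerical constants.

### 3.1. Transductive SVM Error Bounds

**Theorem 3.** *Let $n\ge2$, $K\ge2$, $m\ge1$ and $0<\delta\le1/100$, and put $L=\ln(1/\delta)$. Then*

$$\epsilon^\star(m,\delta,n,K)=O\left(\min\left\{1,\frac{\min\{n,K\sqrt L\}+L}{m}\right\}\right).$$

*If $L\ge10\ln^2K$ or $m\ge2^K$, the matching lower bound also holds.*

*Remark.* When both conditions fail, the upper bound is within a factor $O(\log K)$ of the minimax lower bound. We do not determine the exact order in that range.

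The upper bound requires only that the training sample have a large margin.

**Theorem 4.** *Suppose $\|\mathbf X\|\le R$ almost surely. Fix $\gamma\in(0,R]$ and $\delta\in(0,1)$, and put $K=R^2/\gamma^2$ and $q=\lceil\ln(2/\delta)\rceil$. With probability at least $1-\delta$, if $\operatorname{marg}(\mathcal D_m)\ge\gamma$ then*

$$\operatorname{err}(\tilde h_m)\le\frac{\min\{11(n+1),\ 483K\sqrt q\}+41q}{m}.$$

### 3.2. Separations from the Inductive SVM

The lower bound rests on two examples. In both, $T$ plays the role of $\ln(1/\delta)$, and $N$ is of order $K\sqrt T$. The first works at sample sizes linear in $N$, where it gives a constant error rate.

**Theorem 5.** *Let $T\ge10^5$ and $d\ge4$ be integers, let $N=2^dT$, and let $m\ge10^6N$. There is a $P\in\mathcal P(300N,\ 576N/\sqrt T)$ such that, with probability at least $\exp(-T-2\ln^2N)$,*

$$\operatorname{err}(\tilde h_m)\ge\frac N{168\,m}\qquad\text{and}\qquad\operatorname{err}(\hat h_m)=0.$$

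The second needs a larger sample, but has no $\ln^2N$ term in the exponent.

**Theorem 6.** *Let $T\ge256$ be an integer, let $k$ be a positive multiple of $4$, let $N=kT$, and let $m\ge4^kN^2$. There is a $P\in\mathcal P(2N+1,\ 240N/\sqrt T)$ such that, with probability at least $e^{-5T}$,*

$$\operatorname{err}(\tilde h_m)\ge\frac N{384\,m}\qquad\text{and}\qquad\operatorname{err}(\hat h_m)=0.$$

Section 4 develops the geometry shared by the two examples. Theorems 5, 6 and 4 are proved in Sections 5, 6 and 7, respectively, and Section 8 deduces Theorem 3.

## 4. Representation of Linear Systems by Datasets

A point can lie well on the correct side of the SVM hyperplane and still be expensive to add. This happens if the other points leave no way to raise its score to 1 except by increasing a weight that is already large. Meanwhile, the wrong label may be available at constant cost through an unused coordinate. We now give a general way to arrange this.

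Fix $\kappa\ge2$. A *constraint* is a pair $(\mathbf u,\beta)\in\mathbb R^{n-1}\times[-\frac14,\frac14]$ with $\|\mathbf u\|^2\le3$. It stands for the inequality

$$\langle\mathbf u,\boldsymbol\xi\rangle+\sigma\ge\beta$$

in the unknowns $\boldsymbol\xi\in\mathbb R^{n-1}$ and $\sigma\ge0$. We encode it as the point

$$\mathbf x(\mathbf u,\beta)=\left(\frac{1-\beta}{\sqrt\kappa},\ \mathbf u\right)\quad\text{with label }+1.$$

We also use two *anchors*: the points $(y/\sqrt\kappa,\mathbf 0)$ with label $y$, for $y=\pm1$.

All these points have norm at most 2, and the sign of the first coordinate classifies them with margin at least $3/(4\sqrt\kappa)$. Hence every distribution on them belongs to $\mathcal P(n,8\kappa)$.

**Lemma 7.** *Suppose $\mathcal D_m$ consists of both anchors and the encodings of a system $\Sigma$ of constraints, with repetitions allowed. Suppose $\Sigma$ has a solution $(\boldsymbol\xi^*,\sigma^*)$ with $\sigma^*\le1/4$, and that every solution $(\boldsymbol\xi,\sigma)$ satisfies*

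$$\sigma\ge\sigma^*\qquad\text{and}\qquad\|\boldsymbol\xi\|^2\ge\|\boldsymbol\xi^*\|^2-\frac\kappa2(\sigma-\sigma^*).\tag{4}$$

*Then the following hold.*

*(i) The inductive SVM is correct on the anchors and on every $\mathbf x(\mathbf u,\beta)$ with $\langle\mathbf u,\boldsymbol\xi^*\rangle+\sigma^*\ge\beta-1/4$.*

*(ii) Let $v\in[\sigma^*,1/4]$, and let $j$ be a coordinate with $\xi_j^*=0$ and $u_j\le0$ for all $(\mathbf u,\beta)\in\Sigma$. If every solution of $\Sigma\cup\{(\mathbf e_j,v)\}$ has $\sigma\ge\sigma^*+9/\kappa$, then the transductive SVM misclassifies $\mathbf x(\mathbf e_j,v)$.*

*Proof.* Let $(\mathbf w,b)$ be feasible for $\mathcal D_m$, and write the first coordinate of $\mathbf w$ as $a\sqrt\kappa$. The anchors give $a\pm cb\ge1$, so $a\ge1$ and $cb\le c(a-1)$. Define $\boldsymbol\xi$ and $\sigma\ge0$ by

$$\mathbf w=a(\sqrt\kappa,\boldsymbol\xi),\qquad a\sigma=a+cb-1.$$

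The score at $\mathbf x(\mathbf u,\beta)$ is then

$$1+a\big(\langle\mathbf u,\boldsymbol\xi\rangle+\sigma-\beta\big),\tag{5}$$

so $(\boldsymbol\xi,\sigma)$ solves $\Sigma$. Also $a\sigma\le(1+c)(a-1)$, which gives $\sigma<1+c$ and

$$a\ge A(\sigma):=\left(1-\frac\sigma{1+c}\right)^{-1}.$$

Conversely, put $a^*=A(\sigma^*)$, $\mathbf w^*=a^*(\sqrt\kappa,\boldsymbol\xi^*)$ and $b^*=c(a^*-1)$. This pair corresponds to $(\boldsymbol\xi^*,\sigma^*)$ and is feasible for $\mathcal D_m$.

On $[\sigma^*,1+c)$, the derivative of $A^2$ is $2A^3/(1+c)\ge(a^*)^2$. Together with (4), this shows that every feasible pair satisfies

$$\begin{aligned}\|\mathbf w\|^2&\ge\kappa A(\sigma)^2+(a^*)^2\|\boldsymbol\xi\|^2\\&\ge(a^*)^2\left(\kappa+\kappa(\sigma-\sigma^*)+\|\boldsymbol\xi^*\|^2-\frac\kappa2(\sigma-\sigma^*)\right)\\&\ge\|\mathbf w^*\|^2+\frac\kappa2(\sigma-\sigma^*).\end{aligned}\tag{6}$$

Thus $(\mathbf w^*,b^*)$ is the SVM solution. Since $a^*\le4/3$, part (i) follows from (5).

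For (ii), put $\mathbf x=\mathbf x(\mathbf e_j,v)$. By (5), (6) and the hypothesis,

$$F\big(\mathcal D_m+(\mathbf x,+1)\big)\ge F(\mathcal D_m)+\tfrac92.$$

Now change the entry of $\mathbf w^*$ corresponding to $\xi_j$ from $0$ to $-2$. No score on $\mathcal D_m$ decreases, because $u_j\le0$ throughout $\Sigma$. The affine function now takes the value $1+a^*(\sigma^*-v)-2\le-1$ at $\mathbf x$. Therefore

$$F\big(\mathcal D_m+(\mathbf x,-1)\big)\le F(\mathcal D_m)+4,$$

and the wrong label has strictly larger margin. □

## 5. Lower Bound at Small Sample Sizes

To prove Theorem 5, we let the sample encode a random layered Horn formula. On an event of probability roughly $e^{-T}$, the formula is satisfiable, but there are many facts each of which would make it contradictory. The transductive SVM misclassifies all of them. The random layers are in the spirit of Valiant's amplification [11] and its circuit version [12].

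### 5.1. Encoding a Horn Formula

Let $T,d,N$ be as in Theorem 5. For $0\le\ell\le d$, put

$$v=\frac1{2\sqrt T},\quad\kappa=144Nv,\quad v_\ell=\left(\tfrac23\right)^\ell v,\quad t_\ell=\left\lceil\left(\tfrac34\right)^\ell N\right\rceil,\quad p_\ell=\frac1{(\ell+2)^2}.$$

The coordinates of $\boldsymbol\xi$, which we call *nodes*, form disjoint layers $U_0,\dots,U_d$ with $|U_\ell|=t_\ell/p_\ell$. Since $t_\ell\le2(3/4)^\ell N$ and $\sum_{\ell\ge0}(\ell+2)^2(3/4)^\ell=148$, the encoded points have dimension at most $300N$. Also $8\kappa=576N/\sqrt T$, as required.

There are three kinds of constraints.

- For $j\in U_0$, the *fact* $j$ is $\ \xi_j+\sigma\ge v$.
- For $(i,i')\in U_{\ell-1}^2$ and $j\in U_\ell$, the *rule* $(i,i'\to j)$ is $\ \xi_j-\frac23(\xi_i+\xi_{i'})+\sigma\ge-v_\ell$.
- For $j\in U_d$, the *denial* of $j$ is $\ -\xi_j+\sigma\ge0$.

Given a system $\Sigma$ of these constraints, define the sets $S_\ell\subseteq U_\ell$ of *derived* nodes as follows. The set $S_0$ consists of the facts in $\Sigma$. For $\ell\ge1$, a node $j$ lies in $S_\ell$ if $\Sigma$ contains a rule $(i,i'\to j)$ with $i,i'\in S_{\ell-1}$.

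We call $\Sigma$ *balanced* if $|S_\ell|=t_\ell$ for every $\ell$ and no derived node is denied in $\Sigma$. A node $j\in U_0\setminus S_0$ is *critical* if adding the fact $j$ causes a denied node to be derived.

**Lemma 8.** *Suppose $\mathcal D_m$ consists of both anchors and the encodings of a balanced system. Then the inductive SVM is correct on all anchors, facts, rules and denials, and the transductive SVM misclassifies the fact $j$ for every critical $j$.*

*Proof.* Put $\sigma^*=0$, and let $\xi_j^*=v_\ell$ for $j\in S_\ell$ and $\xi_j^*=0$ for underived $j$. This solves $\Sigma$. Indeed, the facts and denials in $\Sigma$ hold with equality, as does any rule in $\Sigma$ whose premises are both derived. Every other rule has left side at least $-\frac23v_{\ell-1}=-v_\ell$. Moreover, no fact, rule or denial outside $\Sigma$ is violated by more than $v\le1/4$.

Let $(\boldsymbol\xi,\sigma)$ be any solution. By induction on $\ell$, every derived $j\in U_\ell$ satisfies

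$$\xi_j\ge v_\ell-r_\ell\sigma,\qquad r_\ell=4\left(\tfrac43\right)^\ell-3,\tag{7}$$

because $r_0=1$, $r_\ell=\frac43r_{\ell-1}+1$, and $\frac43v_{\ell-1}-v_\ell=v_\ell$. For such $j$,

$$\xi_j^2\ge v_\ell^2+2v_\ell(\xi_j-v_\ell)\ge v_\ell^2-8\left(\tfrac89\right)^\ell v\sigma.$$

Summing over derived nodes and using $t_\ell\le N$ gives $\|\boldsymbol\xi\|^2\ge\|\boldsymbol\xi^*\|^2-72Nv\sigma$. This is (4), so Lemma 7(i) proves the first claim.

Now add the fact $j$ for a critical $j$. Inequality (7) holds for the derived nodes of the enlarged system, and one of these is denied. Hence every solution has $v_d-r_d\sigma\le\sigma$, so that

$$\sigma\ge\frac{v_d}{r_d+1}\ge\frac v{4\cdot2^d}=\frac9\kappa.$$

Finally, $\xi_j^*=0$, and $\xi_j$ has a nonpositive coefficient in every constraint of $\Sigma$. Lemma 7(ii) applies. □

### 5.2. Bounding the Number of Critical Nodes

We first work with a Poisson model. Each constraint is included an independent Poisson number of times, with the following rates:

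$$\lambda_0=-\ln(1-p_0)\ \text{ for a fact},\qquad\lambda_\ell=\frac{-\ln(1-p_\ell)}{t_{\ell-1}^2}\ \text{ for a rule into }U_\ell,\qquad\frac T{t_d}\ \text{ for a denial}.$$

**Lemma 9.** *With probability at least $\frac12\exp(-T-\ln^2N)$, this random system is balanced and has at least $N/21$ critical nodes.*

*Proof.* Each node of $U_0$ is derived independently with probability $p_0$. Given the earlier layers, and provided $|S_{\ell-1}|=t_{\ell-1}$, each node of $U_\ell$ is derived independently with probability $1-\exp(-\lambda_\ell t_{\ell-1}^2)=p_\ell$. By Lemma 14 in the appendix, we then have $|S_\ell|=t_\ell$ with probability at least $1/(e\sqrt N)$. Given all these events, no node of $S_d$ is denied with probability $e^{-T}$. Since $d+1\le\log_2N$ and $N\ge10^6$, the system is balanced with probability at least

$$e^{-T}(e\sqrt N)^{-(d+1)}\ge\exp(-T-\ln^2N).$$

Condition on this event and on the sets $S_0,\dots,S_d$. The conditioning involves only the facts, the rules with two derived premises, and the denials of derived nodes. All other constraints keep their independent Poisson laws.

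We now work backward through the layers. Let $Z_d$ be the set of denied nodes. For $\ell<d$, let $Z_\ell$ consist of those $i\in U_\ell\setminus S_\ell$ for which the system contains a rule $(i,i'\to j)$ or $(i',i\to j)$ with $i'\in S_\ell$ and $j\in Z_{\ell+1}$. Every node of $Z_0$ is critical.

Define target values by

$$s_{d+1}=\frac T2,\qquad s_\ell=2s_{\ell+1}\,\frac{(1-p_\ell)(1-p_{d-\ell})}{1+(2/3)^\ell}\quad(0\le\ell\le d).$$

Since $\prod_{\ell\ge0}(1-p_\ell)=1/2$ and $\prod_{\ell\ge0}(1+(2/3)^\ell)\le e^3$,

$$\frac{2^{-\ell}N}{81}\le s_\ell\le2^{-\ell}N\qquad(0\le\ell\le d+1).\tag{8}$$

Say that layer $\ell$ *succeeds* if $p_\ell|Z_\ell|\ge s_\ell$.

Condition further on $Z_d,\dots,Z_{\ell+1}$, and suppose these layers have succeeded. Each of the $(1-p_\ell)t_\ell/p_\ell$ nodes of $U_\ell\setminus S_\ell$ belongs to $Z_\ell$ independently. The common probability is $1-\exp(-2t_\ell\lambda_{\ell+1}|Z_{\ell+1}|)$ if $\ell<d$, and $1-\exp(-T/t_d)$ if $\ell=d$. As $\lambda_{\ell+1}\ge p_{\ell+1}/t_\ell^2$, in both cases it is at least

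$$1-e^{-x}\ge\frac x{1+x},\qquad\text{where } x=\frac{2s_{\ell+1}}{t_\ell}\le\left(\tfrac23\right)^\ell.$$

Thus $|Z_\ell|$ is binomial, and its mean $\mu$ satisfies $(1-p_{d-\ell})p_\ell\mu\ge s_\ell$. By Chebyshev's inequality and (8), layer $\ell$ fails with probability at most

$$\frac1{p_{d-\ell}^2\,\mu}\le\frac{(d-\ell+2)^4}{s_\ell}\le\frac{81(d-\ell+2)^4}{2^{d-\ell}\,T}.$$

Since $\sum_{i\ge0}(i+2)^42^{-i}=598$ and $T\ge10^5$, these probabilities sum to less than $1/2$. If every layer succeeds, then $|Z_0|\ge4s_0\ge N/21$. □

### 5.3. Proof of the Lower Bound

It remains to pass from the Poisson model to a sample of size exactly $m$.

*Proof of Theorem 5.* Let $\Lambda$ be the sum of all the rates. The facts contribute between $N$ and $2N$. The rules into $U_\ell$ contribute at most $2t_\ell(\ell+1)^4$. The denials contribute $T(d+2)^2\le3N$. Since $\sum_{\ell\ge0}(\ell+1)^4(3/4)^\ell=16240$, we have $N\le\Lambda\le10^5N$.

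The total number of constraints drawn is Poisson with mean $\Lambda$. By the Chernoff bounds, it lies outside $[\Lambda/2,2\Lambda]$ with probability at most $2e^{-N/8}$. This is at most $\frac14\exp(-T-\ln^2N)$, because $T\le N/16$ and $N\ge10^6$.

Conditionally on their number, the constraints are independent draws with probabilities proportional to the rates. Hence there is an integer $m_0\in[\Lambda/2,2\Lambda]$ such that $m_0$ such draws satisfy the conclusion of Lemma 9 with probability at least $\frac14\exp(-T-\ln^2N)$.

Let $P$ give mass $(m_0/m)\lambda/\Lambda$ to the encoding of each constraint of rate $\lambda$, and split the remaining mass equally between the anchors. By Lemma 14, exactly $m_0$ of the $m$ draws are constraints with probability at least $1/(e\sqrt{m_0})$. The other $m-m_0\ge2$ draws then include both anchors with probability at least $1/2$. Since $m_0\le N^2$, all these events hold together with probability at least

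$$\frac{\exp(-T-\ln^2N)}{8eN}\ge\exp(-T-2\ln^2N).$$

Each fact has mass at least $\lambda_0/(2m)\ge1/(8m)$. Lemma 8 now gives $\operatorname{err}(\tilde h_m)\ge N/(168m)$ and $\operatorname{err}(\hat h_m)=0$. □

## 6. Lower Bound at Large Sample Sizes

The $\ln^2N$ term above is the cost of prescribing the number of derived nodes in each layer. The next example avoids this cost by letting $\sigma^*$ depend on the sample. Its use of many random tuples is related to Talagrand's random monotone DNF [13].

### 6.1. Encoding a Family of Tuples

Let $T,k,N$ be as in Theorem 6. Put $v=3/\sqrt T$ and $\kappa=10Nv$, so that $8\kappa=240N/\sqrt T$. The vector $\boldsymbol\xi$ now has $2N$ coordinates, written $\xi_i$ and $\zeta_i$ for $i\in[N]$. The constraints are as follows.

- For $i\in[N]$, the *fact* $i$ is $\ \xi_i+\sigma\ge v$.
- For $i\in[N]$, the two *guards* are $\ \zeta_i+\sigma\ge v\ $ and $\ \zeta_i-\xi_i+\sigma\ge v$.
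- For $\tau\in[N]^k$, the *cap* $\tau$ is $\ -\frac1k\sum_{l=1}^k\zeta_{\tau_l}+\sigma\ge0$.

Let $S$ be the set of facts in the sample. The *overlap* of $\tau$ is the number of positions $l$ with $\tau_l\in S$.

**Lemma 10.** *Suppose $\mathcal D_m$ consists of both anchors, all guards, the facts in $S$, and a nonempty collection of caps whose largest overlap is $J$. Then the inductive SVM is correct on all anchors, facts, guards and caps. The transductive SVM misclassifies every fact $j\notin S$ that occurs in a sampled cap of overlap $J$.*

*Proof.* Every solution of the sampled system satisfies

$$\xi_i\ge v-\sigma\quad(i\in S),\qquad\zeta_i\ge(1+\mathbb 1[i\in S])(v-\sigma)\quad(i\in[N]).\tag{9}$$

A cap of overlap $J$ therefore forces $(1+J/k)(v-\sigma)\le\sigma$, that is,

$$\sigma\ge\sigma_J:=v-\frac v{2+J/k}.$$

Put $\sigma^*=\sigma_J$ and $s=v-\sigma^*\le v/2$. Setting $\xi_i^*=s\mathbb 1[i\in S]$ and $\zeta_i^*=s+\xi_i^*$ gives a solution. It violates no fact, guard or cap by more than $2s\le1/4$.

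Each nonzero coordinate of this solution equals $\omega s$ for some $\omega\in\{1,2\}$, and the values $\omega^2$ sum to $N+4|S|\le5N$. By (9), in any solution the same coordinate is at least $\omega s-\omega(\sigma-\sigma^*)$. Its square is therefore at least $\omega^2s^2-2\omega^2s(\sigma-\sigma^*)$. Summing proves (4), since $10Ns\le\kappa/2$. Lemma 7(i) gives the first claim.

Adding a fact $j$ as in the statement raises some overlap to at least $J+1$, where $J+1\le k$. This forces

$$\sigma-\sigma^*\ge\sigma_{J+1}-\sigma_J\ge\frac v{9k}=\frac{10}\kappa.$$

In the sampled system, $\xi_j$ occurs only in a guard, with a negative coefficient, and $\xi_j^*=0$. Lemma 7(ii) applies. □

### 6.2. Proof of the Lower Bound

*Proof of Theorem 6.* Give each fact mass $1/(32m)$, and spread mass $4T\,2^{3k/2}/m$ uniformly over the $N^k$ tuples. Spread the remaining mass, which is at least $1/2$, uniformly over the $2N+2$ guards and anchors. Let $M$ be the number of draws that are caps.

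We claim that with probability at least $1/2$, all guards and anchors appear and

$$\frac1{64}\le\frac{|S|}N\le\frac1{16},\qquad2T\,2^{3k/2}\le M<2T\,4^k.\tag{10}$$

Some guard or anchor is missing with probability at most $(2N+2)e^{-m/(4N+4)}<0.01$. Each fact appears with probability between $1/33$ and $1/32$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $|S|$ deviates from its mean by $N/70$ or more with probability at most $70^2/(32N)<0.15$. Likewise, $M$ deviates from its mean by half of that mean or more with probability less than $0.01$. Since $k\ge4$, the claim follows.

Condition on such an outcome, leaving the identities of the $M$ caps unrevealed. They are independent uniform tuples. The overlap $W$ of each is binomial with parameters $k$ and $\pi=|S|/N$. Write $G(j)=\mathbb P(W\ge j)$, and let $J$ be the largest integer with $MG(J)\ge2T$. Since

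$$G(k/4)\ge\pi^{k/4}\ge2^{-3k/2},\qquad G(3k/4)\le2^k\pi^{3k/4}\le4^{-k},$$

it follows from (10) that $k/4\le J<3k/4$. For $k/4\le j\le k$,

$$\frac{\mathbb P(W=j+1)}{\mathbb P(W=j)}=\frac{k-j}{j+1}\cdot\frac\pi{1-\pi}\le\frac12.$$

Hence $G(J+1)\le G(J)/2$, and so $\mathbb P(W=J)\ge T/M$.

By the choice of $J$, no cap has overlap above $J$ with probability at least $(1-2T/M)^M\ge e^{-4T}$. Condition on this event as well. The caps remain independent, and each has overlap $J$ with probability at least $T/M$. When it does, its $k-J\ge k/4$ other entries are independent and uniform on $[N]\setminus S$.

Call $j\notin S$ *covered* if it occurs in a cap of overlap $J$. A given cap covers a given $j$ with probability at least

$$\frac TM\left(1-e^{-k/(4N)}\right)\ge\frac TM\cdot\frac1{4T+1}\ge\frac1{5M}.$$

The expected number of covered indices is thus at least $\frac{15}{16}(1-e^{-1/5})N\ge N/6$. As this number never exceeds $N$, it is at least $N/12$ with probability at least $1/12$.

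Altogether, with probability at least $e^{-4T}/24\ge e^{-5T}$, Lemma 10 applies and supplies at least $N/12$ misclassified facts, each of mass $1/(32m)$. □

## 7. Transductive SVM PAC Generalization Bound

The proof of (2) in [1] counts the individual points that are mispredicted when held out. To control higher moments of the error, we count sets of points held out together.

The passage from counting to moments, and the induction that pays for entropy with the variance of the SVM solution, are taken from [6]. There, each held-out point has score at most 0, whereas here its score may be close to 1. We use instead that it raises $F$ by a constant, which leads to a different potential function. We also have to control the bias term.

### 7.1. Bounding the Number of Pivotal Sets

Throughout this subsection all points lie in the unit ball, and $K\ge1$.

**Lemma 11.** *If $\mathcal D$ is regular and $\operatorname{marg}(\mathcal D+(\mathbf x,-y))\ge\operatorname{marg}(\mathcal D+(\mathbf x,y))$, then $F(\mathcal D+(\mathbf x,y))\ge F(\mathcal D)+1/4$.*

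*Proof.* Let $(\mathbf w,b)$ be the SVM solution of $\mathcal D$, and choose $y'$ so that its score at $(\mathbf x,y')$ is at most 0. By hypothesis, $F(\mathcal D+(\mathbf x,y))\ge F(\mathcal D+(\mathbf x,y'))$. We may assume the right side is finite, with SVM solution $(\mathbf w',b')$. The vector $\mathbf w$ is the least-norm element of the convex set of weight vectors that are feasible for $\mathcal D$ with some bias. Hence

$$\|\mathbf w'\|^2\ge\|\mathbf w\|^2+\|\mathbf w'-\mathbf w\|^2.$$

The affine function $f=\langle\mathbf w'-\mathbf w,\cdot\rangle+c(b'-b)$ satisfies $|f(\mathbf x)|\ge1$. It also has a zero in the unit ball. For $c=0$ this is the origin. For $c=1$, fact (F2) gives a positive example with $f\ge0$ and a negative example with $f\le0$. Since the ball has diameter 2, we get $\|\mathbf w'-\mathbf w\|\ge1/2$. □

**Definition 12** (Pivotal Sets). *A set $Q$ of indices of a dataset $\mathcal D$ is $K$-pivotal if $\mathcal D_{-Q}$ is regular, $F(\mathcal D_{-Q})\le K$, and*

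$$F\big(\mathcal D_{-Q}+(\mathbf x_i,y_i)\big)\ge F(\mathcal D_{-Q})+\tfrac14\qquad\text{for every }i\in Q.$$

**Theorem 13.** *For every dataset in the unit ball and every integer $q\ge1$, the number of $K$-pivotal sets of size $q$ is at most*

$$\min\left\{2^{n+1+q},\ \left(e^2\max\left\{2,\frac{24K}{\sqrt q}\right\}\right)^q\right\}.$$

*Proof.* Put $\mathbf z_i=y_i(\mathbf x_i,c)$, and let $\boldsymbol\theta_Q=(\mathbf w_Q,b_Q)$ be the SVM solution of $\mathcal D_{-Q}$. Adding a point of score at least 1 leaves $F$ unchanged. Hence a pivotal set satisfies $Q=\{i:\langle\boldsymbol\theta_Q,\mathbf z_i\rangle<1\}$, and distinct pivotal sets have distinct solutions.

The first bound is the sampling argument of Clarkson and Shor [14]; compare [4]. Keep each point independently with probability $1/2$. With probability at least $2^{-(n+1+q)}$, all of $Q$ is dropped and the sub-dataset of $\mathcal D_{-Q}$ given by (F3) is kept. The kept points then have SVM solution $\boldsymbol\theta_Q$. These events are disjoint for different $Q$, which proves the bound.

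For the second bound, let $\mathcal A$ be any nonempty family of $K$-pivotal sets of size $q$, and let $I$ be their intersection. With $Q$ uniform on $\mathcal A$, put

$$\bar{\boldsymbol\theta}=(\bar{\mathbf w},\bar b)=\mathbb E\boldsymbol\theta_Q,\qquad V=\mathbb E\|\boldsymbol\theta_Q-\bar{\boldsymbol\theta}\|^2,\qquad V_w=\mathbb E\|\mathbf w_Q-\bar{\mathbf w}\|^2.$$

*Step 1: the mean solution violates a constraint.* We claim that if $|\mathcal A|\ge2$, then

$$g:=\max_{i\notin I}\big(1-\langle\bar{\boldsymbol\theta},\mathbf z_i\rangle\big)\ge\frac{1+V}{12K}.\tag{11}$$

Regularity gives $|b_Q|\le\|\mathbf w_Q\|$, so $V\le2K$, and (11) is immediate if $g\ge1$. Suppose $g<1$.

Every $Q\in\mathcal A$ strictly contains $I$, so $F(\mathcal D_{-I})\ge\|\mathbf w_Q\|^2+1/4$. On the other hand, $\bar{\boldsymbol\theta}/(1-g)$ is feasible for $\mathcal D_{-I}$. Averaging over $Q$ gives

$$\frac{\|\bar{\mathbf w}\|^2}{(1-g)^2}\ge\|\bar{\mathbf w}\|^2+V_w+\frac14.$$

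The right side is at most $K+1/4\le5K/4$. Therefore

$$2g\ge1-(1-g)^2\ge\frac{V_w+1/4}{5K/4},\qquad\text{that is,}\qquad10Kg\ge1+4V_w.\tag{12}$$

This proves (11) when $c=0$.

When $c=1$, fact (F2) gives a positive example $i\notin Q$ with $\langle\mathbf w_Q,\mathbf x_i\rangle+b_Q=1$. Since $i\notin I$, we also have $\langle\bar{\mathbf w},\mathbf x_i\rangle+\bar b\ge1-g$. Subtracting, $b_Q-\bar b\le g+\|\mathbf w_Q-\bar{\mathbf w}\|$. A negative example gives the same bound on $\bar b-b_Q$. Hence $V\le3V_w+2g^2$, and (12) yields $1+V\le10Kg+2g\le12Kg$.

*Step 2: induction.* Fix $\rho\in(0,1/2]$ and let $\varphi(t)=t/(1+t)$. We prove by induction on $|\mathcal A|$ that

$$\ln|\mathcal A|\le(q-|I|)\ln\frac e\rho+(24K\rho)^2\varphi(V).\tag{13}$$

Both sides vanish if $|\mathcal A|=1$. Otherwise, let $i$ attain the maximum in (11). Split $\mathcal A$ into the sets containing $i$, forming $\mathcal A_1$, and the others, forming $\mathcal A_0$. Let $p=|\mathcal A_1|/|\mathcal A|$. Then $p<1$ because $i\notin I$, and $p>0$ because $g>0$.

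Write $\bar{\boldsymbol\theta}_0,\bar{\boldsymbol\theta}_1$ and $V_0,V_1$ for the means and variances of the two subfamilies. Since $\langle\bar{\boldsymbol\theta}_0,\mathbf z_i\rangle\ge1$,

$$p\langle\bar{\boldsymbol\theta}_0-\bar{\boldsymbol\theta}_1,\mathbf z_i\rangle=\langle\bar{\boldsymbol\theta}_0-\bar{\boldsymbol\theta},\mathbf z_i\rangle\ge g.$$

Using $\|\mathbf z_i\|^2\le2$ and the law of total variance,

$$V-pV_1-(1-p)V_0=p(1-p)\|\bar{\boldsymbol\theta}_0-\bar{\boldsymbol\theta}_1\|^2\ge\frac{(1-p)g^2}{2p}.$$

The function $\varphi$ is concave, with $\varphi'(V)=(1+V)^{-2}$. By (11), it follows that

$$p\varphi(V_1)+(1-p)\varphi(V_0)\le\varphi(V)-\frac{1-p}{288K^2p}.$$

Now $\ln|\mathcal A|=H(p)+p\ln|\mathcal A_1|+(1-p)\ln|\mathcal A_0|$, where $H$ is the binary entropy in nats. The intersection of $\mathcal A_1$ contains $I\cup\{i\}$, and that of $\mathcal A_0$ contains $I$. After applying the induction hypothesis to both subfamilies, it suffices to check that

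$$H(p)\le p\ln\frac e\rho+\frac{2\rho^2(1-p)}p.$$

If $p\ge\rho$, this follows from $H(p)\le p\ln(e/p)$. If $p<\rho\le1/2$, we use in addition that $p\ln(\rho/p)\le\rho\le2\rho^2(1-p)/p$. This proves (13).

Finally, take $\rho=\min\{1/2,\sqrt q/(24K)\}$. Since $\varphi\le1$, inequality (13) gives $|\mathcal A|\le(e^2/\rho)^q$. □

### 7.2. Proof of the Error Bound

*Proof of Theorem 4.* Rescale so that $R=1$. Let $\mathcal E$ be the event that $\mathcal D_m$ is regular and $F(\mathcal D_m)\le K$. For an integer $s\ge1$, let $B_s$ be the bound of Theorem 13 for sets of size $s$.

Draw $s$ further points. Given $\mathcal D_m$, all of them are misclassified with probability $\operatorname{err}(\tilde h_m)^s$. If this happens and $\mathcal E$ holds, Lemma 11 shows that their indices form a $K$-pivotal set in the combined sample. By exchangeability, all index sets of size $s$ are equally likely to be $K$-pivotal. Hence

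$$\mathbb E\left[\mathbb 1[\mathcal E]\operatorname{err}(\tilde h_m)^s\right]\le B_s\binom{m+s}s^{-1}\le B_s\left(\frac sm\right)^s.$$

Markov's inequality gives

$$\mathbb P\left(\mathcal E,\ \operatorname{err}(\tilde h_m)>\frac{e\,s\,B_s^{1/s}}m\right)\le e^{-s}.$$

For $s=q$, the numerator is at most $e^3\max\{2q,24K\sqrt q\}\le483K\sqrt q+41q$. For $s=n+1+q$, it is at most $4es\le11(n+1)+41q$. We use whichever choice gives the smaller bound. In either case $e^{-s}\le\delta/2$.

If $\operatorname{marg}(\mathcal D_m)\ge\gamma$ but $\mathcal E$ fails, then $c=1$ and all training labels agree. The transductive SVM then predicts that label everywhere. The probability that this happens and the other label has mass above $41q/m$ is at most $2e^{-41q}\le\delta/2$. □

## 8. The Worst-Case Rate

We use the classical lower bound of [2, 3]. If $r\ge2$ points may be labeled arbitrarily and $\delta\le1/100$, then for every learner there are a labeling and a distribution on these points under which the error is $\Omega(\min\{1,(r+\ln(1/\delta))/m\})$ with probability greater than $\delta$. Every labeling of $r=\min\{n,\lfloor K\rfloor\}$ coordinate vectors has homogeneous margin $1/\sqrt r$. Therefore

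$$\epsilon^\star(m,\delta,n,K)=\Omega\left(\min\left\{1,\frac{\min\{n,K\}+L}m\right\}\right).\tag{14}$$

*Proof of Theorem 3.* The upper bound follows from Theorem 4, applied with margin $R/\sqrt K$.

For the lower bound, put $E=\min\{n,K\sqrt L\}$ and $C=3\cdot10^6$. If $E\le C\max\{K,L\}$ or $m\le CL$, then (14) already has the required order. Assume neither holds. Then $L>C^2$ and $K>C\sqrt L$, and in particular $L<E\le K^2$.

Let $T=\lfloor L/6\rfloor$, so that $T\ge\max\{10^5,L/7\}$. Put

$$N_0=\min\left\{\frac E{2000},\frac m{10^6}\right\}\ge3L\ge16T.$$

Let $d$ be the largest integer with $N:=2^dT\le N_0$. Then $d\ge4$ and $N>N_0/2$. Moreover,

$$300N\le n,\qquad\frac{576N}{\sqrt T}\le\frac{576\sqrt7}{2000}K\le K,\qquad N\le K^2.$$

If $L\ge10\ln^2K$, we apply Theorem 5. Its event has probability greater than $\delta$, because

$$T+2\ln^2N\le L/6+8\ln^2K<L.$$

If $m\ge2^K$, we apply Theorem 6 with $k=2^d$. Here $k=N/T\le K/4$, so $4^kN^2\le2^{K/2}K^4\le2^K\le m$. The event has probability at least $e^{-5T}>\delta$.

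In both cases $\epsilon^\star\ge N/(384m)=\Omega(\min\{1,E/m\})$. Since $E>L$, this is the required bound. □

## Appendix A. A technical lemma

The following standard estimate was used in Section 5.

**Lemma 14.** *For integers $1\le t\le M$, a binomial random variable with parameters $M$ and $t/M$ equals $t$ with probability at least $1/(e\sqrt t)$.*

*Proof.* Put $f(j)=j^je^{-j}/j!$, with $f(0)=1$. The probability in question is $f(t)f(M-t)/f(M)$. The function $f$ is decreasing, since $f(1)=1/e$ and $f(j+1)/f(j)=(1+1/j)^j/e<1$ for $j\ge1$. The probability is therefore at least $f(t)$, and Stirling's bound $t!\le e\sqrt t\,(t/e)^t$ gives $f(t)\ge1/(e\sqrt t)$. □
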